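# Beyond the power law: the first exit time of stochastic gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The power-law dynamic is an SDE model of stochastic gradient descent (SGD) which predicts that the time needed to leave a minimum is polynomial in the inverse noise level. We compute the exit time of SGD itself, for regression with bounded inputs and label noise of size $\sigma\to0$. At a nondegenerate minimum, and at any learning rate $\eta$ for which no single sample overshoots, this time is never polynomial. With batch size $b$ and $\eta\to0$, its logarithm is asymptotic to $(2b/\eta)\log^2(1/\sigma)$ for two-layer ReLU networks. For deep analytic networks with a narrow first layer it has order $(b/\eta)\sqrt{\log(1/\sigma)}/\sigma$, and for non-monotone single-index models we also find the constant. The same orders hold at fixed $\eta$. Neither the barrier height nor the Hessian of the loss enters the two exact laws.

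**Keywords:** machine learning · stochastic gradient descent · power-law dynamic · first exit time

## 1 Introduction

Neural networks are trained by stochastic gradient descent, and the noise of this algorithm is believed to decide which minimum is found. The usual way to quantify this is the first exit time from a neighbourhood of a minimum.

Most results on exit times replace SGD by a stochastic differential equation (SDE). If the noise covariance is frozen near the minimum, the exit time is exponential in the barrier height, and flat minima are the stable ones [12, 19]. The true covariance, however, grows quadratically with the distance from the minimum. This led Meng et al. [15] and Chen, Du, Ma and Meng [5] to the *power-law dynamic*, whose exit time is polynomial in the barrier height. Mori et al. [17] obtained a power of the ratio between the loss at the saddle and the loss at the minimum; see also [13]. In [5] the exit time of the power-law dynamic is compared, in dimension one, with that of its discretization with Gaussian noise. This leaves open whether the polynomial law holds for the algorithm.

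Less is known about SGD itself. Azizian et al. [1, 2] express its transition times, as $\eta\to0$, through a variational problem. Power-law tails and spikes do occur when the inputs are unbounded or the learning rate is large, because single steps then overshoot [6, 8, 9]. In convex problems the stationary law can instead be sub-Gaussian [16]. For non-convex interpolation problems, supermartingale arguments bound the probability of leaving a neighbourhood of the solution from above [14, 18]. We know of no earlier matching bounds, in terms of the noise level, for a neural network at small learning rates.

In this paper we obtain such bounds. We use the additive noise model by which [5] motivates the power-law dynamic. As the label noise $\sigma$ and the learning rate $\eta$ tend to zero, at any relative speed, the mean exit time from a basin behaves as follows.

| Dynamic | $(\eta/b)\log\mathbb E\tau$ | Proved in |
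|---|---|---|
| Power-law dynamic | $O(\log(1/\sigma))$ | Theorem 1 |
| SGD, two-layer ReLU network | $\sim 2\log^2(1/\sigma)$ | Theorem 2 |
| SGD, non-monotone single-index model | $\sim \pi\sqrt{\log(1/\sigma)}/(\kappa\sigma)$ | Corollary 1 |
| SGD, deep analytic network | $\asymp\sqrt{\log(1/\sigma)}/\sigma$ | Theorem 4 |
| SGD, linear model | $\sim 2\Delta L/(h_{\max}\sigma^2)$ | Theorem 1 |

Here $\kappa$ is a curvature of the model, $\Delta L$ is the barrier height, and $h_{\max}$ is the top eigenvalue of the Hessian. The first and last lines are elementary and serve for comparison. The three middle lines are the main results.

The SDE fails for the following reason. The gradient noise does grow away from the minimum, but a sample with a large residual always pushes the iterate back. Only a sample whose residual is comparable to the label noise or to the *Taylor remainder of the model* can push it out. This remainder is discarded in the derivation of the power-law dynamic. SGD escapes through a long run of samples that it fits almost exactly. The difficult part of this run takes place at a distance $o(1)$ from the minimum, so the barrier does not affect the leading order.

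Section 2 gives the setting and the tools. Section 3 shows that the exit time is polynomial for the SDE and never polynomial for SGD. Sections 4 and 5 treat ReLU networks and smooth models. Section 6 verifies the geometric condition of Section 5 for deep networks.

## 2 Background and preliminaries on the exit problem

### 2.1 Background in machine learning

Let $\mathcal X$ be the open unit ball of $\mathbb R^{d_1}$. The input $x$ has a density on $\mathcal X$ which is bounded above and below by positive constants. For a model $f(w,x)$ with parameter $w\in\mathbb R^d$, the label is
$$y=f(w^*,x)+\sigma\xi,$$
where $\xi\sim\mathcal N(0,1)$ is independent of $x$. The loss $L(w)=\frac12\mathbb E(f(w,x)-y)^2$ attains its minimum $\sigma^2/2$ at $w^*$. SGD draws $b$ fresh samples at each step and sets
$$w_{k+1}=w_k-\frac\eta b\sum_{i=1}^b\big(f(w_k,x_i)-y_i\big)\nabla f(w_k,x_i).\tag{2.1}$$
The symbol $\nabla f$ always refers to the variable $w$. We write $v=w-w^*$, $\rho=|v|$, $u=\rho^2$, and
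$$r=f(w,x)-f(w^*,x),\qquad e=r-\sigma\xi,\qquad \zeta=v\cdot\nabla f(w,x)-r.$$
Thus $e$ is the residual and $\zeta$ is the Taylor remainder, and
$$v\cdot\nabla f=e+\sigma\xi+\zeta.\tag{2.2}$$
We also put $g(x)=\nabla f(w^*,x)$ and $g_\theta=g\cdot\theta$.

**Assumption 1.**

(a) $f$ is locally Lipschitz, and $\nabla f$ is a locally bounded Borel function equal to the gradient wherever the latter exists. For each $w$ and almost every $x$, the function $f(\cdot,x)$ is $C^1$ near $w$.

(b) The Hessian $H=\mathbb E[gg^T]$ of $L$ at $w^*$ is positive definite.

(c) $|\nabla f|\le G$ for $x\in\mathcal X$ and $w$ near $w^*$, and $\eta\le\eta_0$, where $q:=1-\eta_0G^2/2>0$.

This assumption is in force throughout. By (c), no linearized step $I-\eta gg^T$ expands.

The diffusion approximations of (2.1) have the form
$$dw_t=\mu(w_t)\,dt+\sqrt{\eta\Sigma(w_t)}\,dB_t.\tag{2.3}$$
The *covariance-matched SDE* has $\mu=-\nabla L$ and $\Sigma=b^{-1}\mathrm{Cov}(e\nabla f)$. The *power-law dynamic* has $\mu=-Hv$ and $\Sigma=b^{-1}(\sigma^2+v^T\Sigma_0v)H$, with $\Sigma_0$ fixed and positive definite. In the notation of [5], $\Sigma_g=\sigma^2H/b$ and $\Sigma_H=\Sigma_0/\sigma^2$.

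**Conventions.** Limits are taken as $\sigma\to0$. The parameters $\eta\in(0,\eta_0]$ and $b\ge1$ may be fixed or may depend on $\sigma$ in any way. Constants do not depend on $\sigma,\eta,b$. We put
$$\ell=\log(1/\sigma),\qquad N=\lceil1/(\eta\sigma)\rceil.$$
The set $D$ is always a fixed bounded open neighbourhood of $w^*$, and $\tau_D=\min\{k:w_k\notin D\}$. For SGD started at $w^*$, define
$$\mathcal E_D=-\frac\eta b\log\mathbb P[\tau_D\le N],\qquad \bar{\mathcal E}_D=\frac\eta b\log\mathbb E\tau_D.$$
We call $D$ a *basin* in either of two cases:

- $D$ lies in a sufficiently small ball around $w^*$;
- $\nabla L\ne0$ on $\bar D\setminus\{w^*\}$, and $\eta_0$ is sufficiently small in terms of $D$.

The theorems are stated for $\mathcal E_D$. By Lemmas 1 and 3 below, *every lower bound also holds for $\bar{\mathcal E}_D$, and every upper bound holds for $\bar{\mathcal E}_D$ when $D$ is a basin.*

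### 2.2 Preliminaries on the discrete dynamic

Let $\omega_R(x)=\sup_{|w-w^*|\le R}|\nabla f(w,x)-g(x)|$. As $R\to0$, $\omega_R$ tends to zero boundedly and almost surely. For $w,w'$ within distance $R$ of $w^*$,
$$\begin{aligned}|f(w,x)-f(w',x)-g\cdot(w-w')|&\le\omega_R|w-w'|,\\ |(\nabla f(w,x)-g)\cdot(w-w')|&\le\omega_R|w-w'|.\end{aligned}\tag{2.4}$$
In particular $|\zeta|\le2\omega_\rho\,\rho$.

All our lower bounds come from one exponential Lyapunov function, in the spirit of [10]. It treats $\zeta$ as additional label noise of variance $s^2$.

**Lemma 1.** *Let $0<u_-<u_+$, and suppose that the ball $\{u<u_+\}$ lies in $D$ and that $|\nabla f|\le G$ on it. Let $s(u)>0$ be continuous and nondecreasing on $[u_-,u_+]$, extended by constants outside. For $\vartheta\in(0,1)$ put*
$$\lambda=\frac{q}{s^2+\sigma^2/\vartheta},\qquad p=\lambda s^2,\qquad M(w)=\frac{1}{\sqrt{1-\vartheta}}\,\tilde{\mathbb E}\exp\frac{\zeta^2-(\zeta+2pe)^2}{2s^2},$$
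*where $\xi\sim\mathcal N(0,(1-\vartheta)^{-1})$ under $\tilde{\mathbb E}$. Suppose that $M\le1$ for $u_-\le u<u_+$, and that $M\le M_0$ for $u<u_-$, with $M_0\ge1$. Then*
$$\min(\mathcal E_D,\bar{\mathcal E}_D)\ge\int_{u_-}^{u_+}\lambda\,du-\eta_0\log M_0-O(\ell),$$
*where the implied constant depends only on $\eta_0$.*

*Proof.* By convexity of $|\cdot|^2$ and (2.2), one step changes $u$ by
$$\Delta u\le-\frac{2\eta}b\sum_{i=1}^b\big[qe_i^2+e_i(\sigma\xi_i+\zeta_i)\big].$$
We have $-2\lambda e\sigma\xi\le\vartheta\xi^2/2+2\lambda^2\sigma^2e^2/\vartheta$ and $q-\lambda\sigma^2/\vartheta=p$. Hence
$$-2\lambda\big[qe^2+e(\sigma\xi+\zeta)\big]\le\frac{\vartheta\xi^2}2+\frac{\zeta^2-(\zeta+2pe)^2}{2s^2}.$$
The function $\Phi(u)=(b/\eta)\int_0^u\lambda$ is increasing and concave. Therefore
$$\mathbb E[\exp\Phi(u_{k+1})\mid w_k]\le M(w_k)^b\exp\Phi(u_k).$$
Stop the chain when $u_k\ge u_+$. Each step raises the expectation of $\exp\Phi$ by at most $M_0^b\exp\Phi(u_-)$. Markov's inequality gives
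$$\mathbb P[\tau_D\le K]\le(K+1)\epsilon,\qquad \epsilon=M_0^b\exp(\Phi(u_-)-\Phi(u_+)).$$
Taking $K=N$ bounds $\mathcal E_D$. The same inequality gives $\mathbb E\tau_D\ge1/(8\epsilon)$, which bounds $\bar{\mathcal E}_D$. ∎

**Lemma 2.** *In the setting of Lemma 1, suppose that $u_+\to0$, that $\sigma/s(u_-)\to0$, that $s^2\le u$ on $[u_-,u_+]$, and that $\sup_{u<u_+}\mathbb E\exp(\zeta^2/2s^2)\to1$. Then*
$$\min(\mathcal E_D,\bar{\mathcal E}_D)\ge(q-o(1))\int_{u_-}^{u_+}\frac{du}{s^2}-O(\ell),$$
*with an implied constant depending only on $\eta_0$.*

*Proof.* For $u\in[u_-,u_+]$,
$$\sqrt{1-\vartheta}\,M\le\mathbb E\big[\exp(\zeta^2/2s^2)-1\big]+\tilde{\mathbb E}\exp\big(-(\zeta+2pe)^2/2u\big).$$
Here $p\to q$ and $\sigma/\rho\to0$. By (2.4), $(\zeta+2pe)/\rho-2qg_{v/\rho}$ tends to zero in probability, uniformly in $w$. So the right side is at most
$$\sup_{|\theta|=1}\mathbb E\exp(-2q^2g_\theta^2)+o(1).$$
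The supremum is less than $1$ because $H>0$. For a small fixed $\vartheta$, Lemma 1 therefore applies with $M_0=2$. ∎

For upper bounds we say that an event has *cost* $I$ if its probability is at least $\exp(-bI/\eta)$. Costs of successive stages add, by the Markov property. We estimate them in two standard ways.

The first is *forcing*. Suppose a rule assigns to the state at step $k$ a set of samples $(x,\xi)$ of probability at least $\exp(-c_k)$. Suppose also that whenever all $b$ samples of every step lie in the assigned set, a goal is reached within a bounded number of steps and $\eta\sum c_k\le I$. Then reaching the goal has cost $I$. Indeed, on these paths the true law has density at least $\exp(-b\sum c_k)$ with respect to the law conditioned step by step.

The second is the entropy inequality
$$\mathbb Q(A)\log\frac1{\mathbb P(A)}\le \mathrm{KL}(\mathbb Q\,\|\,\mathbb P)+\log2.\tag{2.5}$$

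**Lemma 3.** *There is a constant $C_1$ such that the following hold, where a point is called central if $\rho\le C_1\sigma$.*

*(i) For each $\delta\in(0,1)$ there is $C_\delta$ with this property. If $\varrho=|w^\dagger-w^*|$ lies in $[C_\delta\sigma,1/C_\delta]$, then SGD moves from any central point to $B(w^\dagger,\delta\varrho)$ within $C_\delta/\eta$ steps at cost $C_\delta\varrho^2/\sigma^2$.*

*(ii) Let $D$ be a basin. If from every central point SGD leaves $D$ within $N$ steps at cost $I$, then $\bar{\mathcal E}_D\le I+O(\ell)$.*

*Proof.* Let $\mathbb Q$ be the law under which the labels are $f(w^\dagger,x)+\sigma\xi$. Take $R_0$ small, $|w^\dagger-w^*|\le R_0$ and $|w_k-w^\dagger|\le R_0$. Then (2.4) and Assumption 1 give
$$\mathbb E_{\mathbb Q}\big[|w_{k+1}-w^\dagger|^2\mid w_k\big]\le(1-c\eta)|w_k-w^\dagger|^2+\eta^2G^2\sigma^2.$$
Stop the chain when it leaves $B(w^\dagger,R_0)$, and apply Markov's inequality to the stopped and to the surviving paths. With $a=|w_0-w^\dagger|\le R_0$, we get
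$$\mathbb Q[|w_k-w^\dagger|\ge\epsilon]\le C(a^2+k\eta\sigma^2)+\frac{a^2\exp(-c\eta k)+C\sigma^2}{\epsilon^2}.\tag{2.6}$$

We prove (ii) first. Take $w^\dagger=w^*$ and $k=\lceil2\ell/(c\eta)\rceil$ in (2.6). We find $R'>0$ and $C_1$ such that, from any point of $B(w^*,R')$, the point $w_k$ is central with probability at least $1/2$.

If $D\not\subset B(w^*,R')$, then $\nabla L=\mathbb E[r\nabla f]$ is continuous and bounded away from zero on $\bar D\setminus B(w^*,R')$. There, with probability at least $c$, a sample satisfies $|\xi|\le1$ and $e\nabla f\cdot\nabla L\ge c$. For small $\eta_0$, forcing such samples lowers $L$ by $c\eta/2$ per step.

Hence from any point of $D$ the chain exits or becomes central within $O(\ell/\eta)$ steps at cost $O(1)$. Repeating the whole attempt until it succeeds proves (ii).

For (i), we have $a\le2\varrho$. With $k=\lceil C/\eta\rceil$ and $C,C_\delta$ large in terms of $\delta$, (2.6) gives $\mathbb Q[|w_k-w^\dagger|<\delta\varrho]\ge1/2$. The relative entropy of $k$ steps is at most $kbG^2\varrho^2/(2\sigma^2)$. Now apply (2.5). ∎

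The last tool explains why the barrier drops out. Call $x\in\mathcal X$ a *regular zero* at $w$ if $f$ is jointly $C^1$ near $(w,x)$ and near $(w^*,x)$, and $r=0$, $\nabla_xr\ne0$ at $(w,x)$. Call $w$ *free* if the vectors $\nabla f(w,x)$ at its regular zeros span $\mathbb R^d$. By the implicit function theorem, the set $\mathcal F$ of free points is open.

**Lemma 4.** *(i) Let $K_0\subset\mathcal F$ be compact, and suppose that no connected component of $\mathcal F$ meeting $K_0$ is contained in $\bar D$. Then from any point of $K_0$, SGD reaches the complement of $D$ within $O(1/\eta)$ steps at cost $O(1)$.*

*(ii) Suppose that $w=(W,\alpha)$ and $f(w,x)=F(Wx,\alpha)$, where the matrix $W^*$ has a nontrivial kernel. Then every component of $\mathcal F$ is unbounded.*

*Proof.* (i) By compactness there are $h>0$ and finitely many finite chains of points with these properties:

- consecutive points are within distance $h$;
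- the closed balls of radius $2h$ around the points lie in $\mathcal F$;
- each point of $K_0$ is within distance $h$ of the start of a chain;
- each chain ends at distance more than $h$ from $D$.

Let $w$ lie in one of the balls and let $\psi$ be a unit vector. Near some regular zero we have $|\nabla f\cdot\psi|\ge c$, and there $r$ falls in each of the intervals $\pm[2\epsilon,3\epsilon]$ with probability at least $c\epsilon$, for all small $\epsilon$. The constants are uniform by compactness. So for $\sigma\le\epsilon$, with probability at least $c'\epsilon$, a sample satisfies
$$-e\nabla f\cdot\psi\ge c\epsilon,\qquad |e\nabla f|\le C\epsilon.$$
Force such samples, with $\psi$ pointing to the next point $w'$ of the chain. Then $|w-w'|^2$ decreases by at least $2c\eta\epsilon|w-w'|-C^2\eta^2\epsilon^2$. For a fixed small $\epsilon$, the iterate comes within distance $h$ of $w'$ in $O(1/\eta)$ steps. Repeat along the chain.

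(ii) Let $P$ be the orthogonal projection onto $\ker W^*$, and let $T_t=I+(t-1)P$ for $t\ge1$. The linear map $(W,\alpha,x)\mapsto(WT_t,\alpha,T_t^{-1}x)$ preserves $f$, fixes $w^*$, and maps $\mathcal X$ into itself. So it sends regular zeros to regular zeros, and it acts on the gradients by an invertible linear map. Thus if $(W,\alpha)$ is free, so is $(WT_t,\alpha)$ for every $t\ge1$. Each component is open, so it contains a point with $WP\ne0$. For such a point this ray is unbounded. ∎

## 3 First exit time: continuous versus discrete

We first show that the polynomial law holds for the diffusion approximations and fails for SGD, whatever the model.

**Theorem 1.** *(i) The exit time $\tau$ from $D$ of the power-law dynamic started at $w^*$ satisfies $(\eta/b)\log\mathbb E\tau\le C\ell$. The same holds for any solution of the covariance-matched SDE, provided $D$ is small and $\mathrm{Var}(g_\theta^2)>0$ for all $\theta\neq0$.*

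*(ii) For SGD and every $D$, we have $\mathcal E_D/\ell\to\infty$.*

*(iii) Let $f(w,x)=w\cdot x$ and $D=\{L<L(w^*)+\Delta L\}$. If also $\eta\to0$, then $\sigma^2\mathcal E_D\to2\Delta L/h_{\max}$.*

*Proof.* (i) On $D$ we have
$$v\cdot\mu\ge-G^2u,\qquad \operatorname{tr}\Sigma\ge c\sigma^2/b,\qquad v^T\Sigma v\ge cu(\sigma^2+u)/b.$$
This is clear for the power-law dynamic. For the other SDE it follows from (2.4) and the identity $b\Sigma=\sigma^2\mathbb E[\nabla f\nabla f^T]+\mathrm{Cov}(r\nabla f)$.

Put $n=1+G^2b/(c\eta)$. The generator $\mathcal A$ of (2.3) satisfies
$$\mathcal A(\sigma^2+u)^n=n(\sigma^2+u)^{n-1}\Big[2v\cdot\mu+\eta\operatorname{tr}\Sigma+\frac{2(n-1)\eta\,v^T\Sigma v}{\sigma^2+u}\Big]\ge G^2\sigma^{2n}.$$
If $D\subset B(w^*,R)$, Dynkin's formula gives $\mathbb E\tau\le G^{-2}(1+R^2/\sigma^2)^n$.

(ii) Fix $K\ge1$ and take $s^2=u/K$ on $[u_-,u_+]=[\sigma^{3/2},\sigma^{1/2}]$. Since $\zeta^2/2s^2\le2K\omega_\rho^2$, Lemma 2 applies and gives $\mathcal E_D\ge(qK-o(1))\ell-O(\ell)$. The constant $K$ is arbitrary.

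(iii) Write $h=h_{\max}$ and $R^2=2\Delta L/h$. Here $\zeta=0$. In Lemma 1 take $s^2=\delta\sigma^2$, $\vartheta=1-\delta$ and $[u_-,u_+]=[\delta,R^2]$. Then $p$ is a positive constant and $M\le\delta^{-1/2}$. Moreover $M\to0$ uniformly for $u\ge\delta$, because $v\cdot x$ has a bounded density. Letting $\delta$ and $\eta_0$ tend to zero gives $\liminf\sigma^2\mathcal E_D\ge R^2$.

For the converse, let $\theta$ be a top unit eigenvector of $H$ and let $R'>R$. Under $\mathbb Q$, generate the labels at step $k\le T/\eta$ from the parameter $w^*+2R'\exp(h(\eta k-T))\theta$. The mean of $v_k$ is then the Euler scheme for
$$\dot v=-H\big(v-2R'\exp(h(t-T))\theta\big),$$
and its variance is $O(\eta)$. From a central start, $v_{\lfloor T/\eta\rfloor}$ therefore tends in probability to $R'(1-\exp(-2hT))\theta$. For large $T$ the corresponding point lies outside $\bar D$. The relative entropy is at most $(1+o(1))bR'^2/(\eta\sigma^2)$, and (2.5) completes the proof. ∎

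**Remark 1.** Part (ii) does not conflict with the comparison theorem of [5], where the discrete dynamic has Gaussian noise. It shows that the Gaussian assumption changes the order of the exit time, even when the covariance is matched exactly.

## 4 First exit time: ReLU networks

In this section $w=W$ is an $m\times d_1$ matrix with rows $W_j$, and
$$f(W,x)=\sum_{j=1}^ma_j(W_j\cdot x)_+,\qquad \nabla_{W_j}f=a_j\mathbf 1_{\{W_j\cdot x>0\}}\,x.$$
The output weights $a_j\in\{-1,1\}$ are fixed. We assume that two of them are equal, which is automatic for $m\ge3$.

**Theorem 2.** *Suppose that $2\le m<d_1$, that the rows of $W^*$ are linearly independent, and that $\eta_0<2/m$. Then for every $D$,*
$$2-m\eta_0\le\liminf\frac{\mathcal E_D}{\ell^2}\le\limsup\frac{\mathcal E_D}{\ell^2}\le2+\frac{\eta_0}2.$$
*In particular, if $D$ is a basin and $\sigma,\eta\to0$, then*
$$\log\mathbb E\tau_D\sim\frac{2b}\eta\log^2\frac1\sigma.$$

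*Proof.* On the open cone where only the $j$-th neuron of $W^*$ is active, $g_\theta=\pm\theta_j\cdot x$. Hence $H>0$, and Assumption 1 holds with $G^2=m$. Write $V_j=W_j-W_j^*$ and fix a small $\delta>0$.

*Step 1: the lower bound.* Neuron $j$ contributes to $\zeta$ only if it is active for exactly one of $W$ and $W^*$. Its contribution then has absolute value $|W_j^*\cdot x|\le|V_j|$. By the Cauchy–Schwarz inequality, for any $\bar\rho\ge\rho$,
$$\zeta^2\le J\bar\rho^2,\qquad J=\#\{j:|W_j^*\cdot x|\le\bar\rho\}.$$
Linear independence gives $\mathbb P[J\ge j]\le C\bar\rho^{\,j}$. Take
$$s^2=\frac{u}{(1-\delta)\log(1/u)}\quad\text{on}\quad[u_-,u_+]=[\sigma^{2-2\delta},\sigma^{2\delta}],$$
and $\bar\rho^2=\max(u,u_-)$. Then
$$\mathbb E\exp(\zeta^2/2s^2)\le1+C\sum_{j=1}^m\bar\rho^{\,j}\bar\rho^{-(1-\delta)j}\to1.$$
Also $\int_{u_-}^{u_+}s^{-2}du=2(1-\delta)(1-2\delta)\ell^2$. Since $2q=2-m\eta_0$, Lemma 2 gives the lower bound.

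*Step 2: two neurons drive each other out.* After relabelling, and changing the sign of $f$ if necessary, we have $a_1=a_2=1$. Choose a unit vector $n\in\ker W^*$ and consider the convex cone
$$\mathcal K=\{x:|x-(x\cdot n)n|\le\delta\,x\cdot n\}.$$
Put $t_1=-V_1\cdot n$, $t_2=V_2\cdot n$ and $S=t_1+t_2$. We shall maintain the conditions
$$-V_1,V_2\in\mathcal K,\qquad \min(t_1,t_2)\ge S/6,\qquad S\ge\sigma/\delta,\qquad |V_j|\le C\sigma\ \ (j\ge3).\tag{4.1}$$
Apply Lemma 3(i) with accuracy $\delta/4$ to the target given by $-V_1=V_2=C\sigma n$ and $V_j=0$ for $j\ge3$, with $C$ large. This establishes (4.1) in $O(1/\eta)$ steps at cost $O(1)$.

Suppose that (4.1) holds and $S<R$, where $R$ is small in terms of $\delta$. Assume $t_1\ge t_2$. The other case is symmetric, on exchanging the two neurons and replacing $n$ by $-n$.

There is a point $x^\circ$ close to $(1-\delta)n$ with $W_1^*\cdot x^\circ=W_2^*\cdot x^\circ=0$ and $W_j^*\cdot x^\circ<0$ for $j\ge3$. Take a small ball $U\subset\mathcal K\cap\mathcal X$ around it, on which $x\cdot n\ge1-2\delta$ and the neurons $j\ge3$ are inactive for all $W$ near $W^*$. Force
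$$x\in U,\qquad -\delta S<W_1\cdot x<0<W_2\cdot x<\delta S,\qquad|\xi|\le1.\tag{4.2}$$
On the event $x\in U$, the pair $(W_1\cdot x,W_2\cdot x)$ has a density bounded below near the origin, uniformly for $W$ near $W^*$. So (4.2) has probability at least $cS^2$.

For such a sample only $W_2$ is updated, and $f(W,x)<\delta S$. On the other hand,
$$f(W^*,x)\ge W_1\cdot x-V_1\cdot x\ge-\delta S+(1-3\delta)t_1.$$
Since $t_1\ge S/2$ and $|e|\le|V_1|+|V_2|+\sigma$, we obtain
$$(1-9\delta)S/2\le-e\le2S.$$
The step therefore adds an element of $\mathcal K$ to $V_2$. It multiplies $S$ by a factor between $\exp\gamma$ and $3$, where
$$\gamma=\log\big(1+(1-11\delta)\eta/2\big).$$
Thus (4.1) is preserved, and $S\ge\sigma\exp(k\gamma)$ after $k$ steps.

We reach $S\in[R,3R]$ within $\ell/\gamma+1$ steps. The cost is at most
$$\eta\sum_{0\le k\le\ell/\gamma}\big(2(\ell-k\gamma)+C\big)\le\frac\eta\gamma\ell^2+O(\ell)\le\Big(\frac2{1-11\delta}+\frac{\eta_0}2\Big)\ell^2+O(\ell),$$
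where we used $1/\log(1+t)\le1/t+1/2$.

*Step 3: the end point is free.* Consider the compact set of matrices satisfying the first two conditions of (4.1), with $S\in[R,3R]$ and $V_j=0$ for $j\ge3$. For such a matrix the neurons $j\ge3$ cancel in $r$. Prescribe the set $A\subset\{3,\dots,m\}$ of those which are active. We claim that, for small $R$, there are regular zeros with this set $A$ in each of two regions.

(a) The first region is $W_1\cdot x,\,W_1^*\cdot x<0<W_2\cdot x,\,W_2^*\cdot x$. Here $r=V_2\cdot x$. Take $x'$ in the row space of $W^*$ such that the entries of $W^*x'$ are $\pm1$ with the required signs. Add a multiple of $n$, of size at most $\delta|x'|$, to make $V_2\cdot x=0$. The signs of $Wx$ are the same because $|V|=O(R)$.

(b) The second region is $W_1\cdot x,\,W_2^*\cdot x<0<W_1^*\cdot x,\,W_2\cdot x$. Here $r=(W_2-W_1^*)\cdot x$. Take $x=n+x'$, with $x'$ in the row space, such that $W_1^*\cdot x=W_2\cdot x=S^2$ and $W_j^*\cdot x=\pm S^2$ for $j\ge3$. Then $|x'|=O(S)$. So $W_1\cdot x=-t_1+O(S^2)$ and $W_2^*\cdot x=-t_2+O(S^2)$ are negative.

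By homogeneity these points can be scaled into $\mathcal X$, which proves the claim.

Now let $\phi=(\phi_j)$ be orthogonal to the gradients at all regular zeros. Then $\phi_2+\sum_{j\in A}a_j\phi_j$ is orthogonal to open pieces of the hyperplanes $V_2^\perp$ and $(W_2-W_1^*)^\perp$. These hyperplanes differ, since $V_2\cdot n>0$ while $W_2^*-W_1^*$ is nonzero and orthogonal to $n$. So this vector vanishes for every $A$, and $\phi_j=0$ for $j\ge2$. By symmetry $\phi_1=0$.

The compact set therefore lies in $\mathcal F$. So does a compact neighbourhood of it, which contains the end point of Step 2 for small $\sigma$. By Lemma 4, leaving $D$ from there costs $O(1)$. The total number of steps is $O(\ell/\eta)\le N$. Letting $\delta\to0$ completes the proof. ∎

**Remark 2.** The constant $2$ does not depend on the width, the input dimension, the teacher $W^*$, the input density or the domain $D$. In particular it is the same at sharp and at flat minima.

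## 5 First exit time: smooth models

From now on $f$ is real-analytic on $\mathbb R^d\times\mathbb R^{d_1}$. Put $\beta_\theta(x)=\theta^T\nabla^2f(w^*,x)\theta$. For $\theta=v/\rho$, Taylor's formula gives
$$r=\rho g_\theta+O(\rho^2),\qquad \zeta=\tfrac12u\beta_\theta+O(\rho^3).\tag{5.1}$$
The exit time is governed by the values of $\beta_\theta$ on the zero set of $g_\theta$. For $|\theta|=1$ let
$$Z_\theta=\{x\in\mathcal X:g_\theta(x)=0,\ \nabla_xg_\theta(x)\ne0\}.$$
We call $\theta$ *curved* if the vectors $(g(x),\beta_\theta(x))$, $x\in Z_\theta$, span $\theta^\perp\times\mathbb R$. Define
$$\kappa(\theta)=\inf_{\phi\in\theta^\perp}\sup_{Z_\theta}|\beta_\theta-g\cdot\phi|,\qquad \kappa^+=\sup\{|\beta_\theta(x)|:|\theta|=1,\ x\in\bar{\mathcal X},\ g_\theta(x)=0\},$$
with $\sup\emptyset=0$. If $\theta$ is curved, then $0<\kappa(\theta)\le\kappa^+<\infty$. The number $\kappa(\theta)$ is an analogue, on the zero set, of the intrinsic curvature of Bates and Watts [3].

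We also need a small-ball exponent. Since $H>0$ and $f$ is analytic, at each $(\theta,x)$ some directional derivative of $g_\theta$, of some order, is nonzero. We use the following sublevel estimate (see [4]): if $|h^{(j)}|\ge c$ on an interval, with $j\ge1$, then $\{|h|\le t\}$ has measure at most $C_j(t/c)^{1/j}$ there. By compactness and Fubini's theorem, there is $\nu_0>0$ with
$$\sup_{|\theta|=1}\mathbb P[|g_\theta|\le t]=O(t^{\nu_0})\qquad(t\to0).\tag{5.2}$$
Let $\nu>0$ be any number, for instance $\nu_0$, such that for every $\epsilon>0$,
$$\sup_{|\theta|=1}\mathbb P[|g_\theta|\le t,\ |\beta_\theta|\ge\epsilon]=O(t^\nu).\tag{5.3}$$

**Theorem 3.** *(i) For every $D$,*
$$\liminf\frac{\sigma}{\sqrt\ell}\,\mathcal E_D\ge\frac{q\pi\sqrt\nu}{\kappa^+}.$$

*(ii) Let $\theta$ be curved. Then the points $w^*+t\theta$, for small $t>0$, lie in one component $\mathcal F_\theta$ of $\mathcal F$. If $\mathcal F_\theta\not\subset\bar D$, which holds for all small $D$, then*
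$$\limsup\frac{\sigma}{\sqrt\ell}\,\mathcal E_D\le\frac\pi{\kappa(\theta)}.$$

*Proof of (i).* Fix $\kappa>\kappa^+$ and $\delta\in(0,1)$. In Lemma 1 take
$$\vartheta=1-\delta,\qquad s^2=\frac{\kappa^2u^2}{4\nu\ell},\qquad[u_-,u_+]=\big[\delta\sigma\sqrt\ell,\ \delta^{-1}\sigma\sqrt\ell\big].$$
Since $|\zeta|\le Cu$, the integrand in $M$ is at most $\sigma^{-C}$ for all $u<u_+$. Hence $\log M_0=O(\ell)$.

For $u\in[u_-,u_+]$ we have $p\ge c_\delta>0$ and $\rho=\sigma^{1/2+o(1)}$. We show that $M\to0$ uniformly on this range. Put $\theta=v/\rho$, let $K$ be large, and split the expectation into three parts.

- The event $|\sigma\xi|>Ku$ has $\tilde{\mathbb P}$-probability at most $2\sigma^{\delta^3K^2/2}$. Its contribution tends to zero.
- If $|\sigma\xi|\le Ku$ and $|r|>2Ku$, then $|\zeta+2pe|\ge(2c_\delta K-C)u$. The integrand is then at most $\sigma$.
- If $|r|\le2Ku$, then $|g_\theta|=O(\rho)$. By compactness, $|\beta_\theta|\le\kappa^++o(1)$. By (5.1), the integrand is at most $\sigma^{-\nu\beta_\theta^2/(2\kappa^2)-o(1)}$.

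In the third case, separate $|\beta_\theta|\ge\epsilon$ from $|\beta_\theta|<\epsilon$. By (5.3) and (5.2), the contribution is at most
$$\sigma^{\frac\nu2\left(1-(\kappa^+/\kappa)^2\right)-o(1)}+\sigma^{\frac{\nu_0}2-\frac{\nu\epsilon^2}{2\kappa^2}-o(1)},$$
which tends to zero for small $\epsilon$.

Lemma 1 now gives
$$\liminf\frac\sigma{\sqrt\ell}\,\mathcal E_D\ge q\int_\delta^{1/\delta}\frac{dt}{(1-\delta)^{-1}+\kappa^2t^2/(4\nu)}.$$
The right side tends to $q\pi\sqrt\nu/\kappa$ as $\delta\to0$. Finally let $\kappa\downarrow\kappa^+$. ∎

*Proof of (ii).* A sample near $Z_\theta$ may move the iterate sideways by far more than it moves it outwards. We therefore choose the samples by a feedback rule under which the sideways moves cancel.

*Step 1: a cone of free points.* Fix $0<\kappa<\kappa(\theta)$. Choose finitely many $x_i\in Z_\theta$ such that the vectors $(g_i,\beta_i)=(g(x_i),\beta_\theta(x_i))$ span $\theta^\perp\times\mathbb R$. Then $\max_i|\beta_i-g_i\cdot\phi|$ grows linearly in $\phi\in\theta^\perp$. By compactness, adding finitely many points makes it exceed $\kappa$ everywhere. So for all small $\gamma>0$,
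$$\max_i|\beta_i-g_i\cdot\phi|\ge\kappa+2\gamma(1+|\phi|)\qquad(\phi\in\theta^\perp).\tag{5.4}$$
Write $z=v-(v\cdot\theta)\theta$ and
$$\Gamma=\{w:0<\rho\le2R,\ v\cdot\theta>0,\ |z|\le\delta\rho\}.$$
As $\rho\to0$ and $v/\rho\to\theta$, we have $r/\rho\to g_\theta$ in $C^1(\bar{\mathcal X})$. Hence there are neighbourhoods $U_i$ of $x_i$ and $c>0$ such that the following hold for all $w\in\Gamma$, if $\delta$ and $R$ are small. Each $U_i$ contains a regular zero, and
$$|2\zeta/u-\beta_i|\le\gamma,\qquad|\nabla f-g_i|\le\gamma\qquad\text{on }U_i,\tag{5.5}$$
$$\mathbb P[x\in U_i,\ r/\rho\in I]\ge c|I|\qquad\text{for all intervals }I\subset[-c,c].\tag{5.6}$$

At a regular zero, $v\cdot\nabla f=\zeta$. The isomorphism $\psi\mapsto(\psi-(\psi\cdot\theta)\theta,\ 2v\cdot\psi/u)$ from $\mathbb R^d$ to $\theta^\perp\times\mathbb R$ thus maps the gradient at the zero in $U_i$ to within $2\gamma$ of $(g_i,\beta_i)$. For small $\gamma$ these images span. So the connected set $\Gamma$ lies in $\mathcal F$, which proves the first assertion.

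The remaining constants are chosen in this order: $\delta$ small, $A$ large, $R$ small, $\epsilon$ small. Put
$$u_-=\epsilon\sigma\sqrt\ell,\qquad \Psi=u-A|z|^3.$$
For small $R$ we have $u/2\le\Psi\le u$ on $\Gamma$. Apply Lemma 3(i) with $w^\dagger=w^*+2\sqrt{u_-}\,\theta$ and accuracy $\delta/4$. We reach a point of $\Gamma$ with $\Psi\ge u_-$ in $O(1/\eta)$ steps, at cost $C_\delta'\epsilon\sqrt\ell/\sigma$.

*Step 2: the rule.* At $w\in\Gamma$ with $u_-\le u<R^2$, put
$$\zeta_0=\frac{\kappa u}2,\qquad\xi_0=\frac{\sigma\ell}{\zeta_0},\qquad e_0=\frac{\zeta_0+\sigma\xi_0}2,\qquad\phi=\frac{3A|z|z}u.$$
For small $\sigma$ we have $\kappa\rho/4\le e_0/\rho\le\kappa R$. Choose $i$ attaining the maximum in (5.4), and let $\iota$ be the sign of $\beta_i-g_i\cdot\phi$. Force
$$x\in U_i,\qquad\iota\xi\in[\xi_0,\xi_0+1],\qquad-\iota e\in[e_0,(1+\delta)e_0].\tag{5.7}$$
Given $\xi$, the last condition confines $r/\rho$ to an interval of length $\delta e_0/\rho\ge c'\sqrt\sigma$. This interval lies in $[-c,c]$, since $|r|\le4e_0+\sigma$. By (5.6), the negative logarithm of the probability of (5.7) is at most
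$$\tfrac12(\xi_0+1)^2+\tfrac12\ell+C=(1+o(1))\frac{\xi_0^2+\ell}2=(1+o(1))\,2e_0^2\Lambda(u),\tag{5.8}$$
uniformly in $w$, where
$$\Lambda(u)=\Big(\sigma^2+\frac{\kappa^2u^2}{4\ell}\Big)^{-1}.$$

The step $\Delta v$ is the batch average of $\eta\iota|e|\nabla f$. So $|\Delta v|\le2G\eta e_0\le CR\rho$. By (5.4), (5.5) and (2.2), each forced sample satisfies
$$\iota(2\zeta/u-\phi\cdot\nabla f)\ge\kappa+\gamma(1+|\phi|),\qquad\iota\,v\cdot\nabla f\ge\sigma\xi_0-|e|+\iota\zeta.\tag{5.9}$$

*Step 3: the iterate stays in $\Gamma$.* If $|z|\le\delta\rho/2$, this follows from $|\Delta v|\le CR\rho$. Otherwise $|\phi|\ge3A\delta^2/4$. For large $A$, the first inequality of (5.9) then gives $\iota\phi\cdot\nabla f\le-\gamma|\phi|/2$. Hence $z\cdot\Delta v\le-\gamma\eta e_0|z|/2$. Since $e_0\le2\kappa R|z|/\delta$, for small $R$ the new value $z'$ satisfies
$$|z'|^2\le|z|^2-\tfrac12\gamma\eta e_0|z|\le|z|^2\Big(1-\frac{\gamma\eta e_0}{2R}\Big).$$
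The second inequality of (5.9) gives $\iota\,v\cdot\nabla f\ge-\zeta_0-|\zeta|\ge-Cu$. So the new value $u'$ is at least $u(1-C\eta e_0)$, with $C$ independent of $R$. For small $R$ the ratio $|z|^2/u$ therefore does not increase.

*Step 4: progress and cost.* We have $\nabla\Psi=2v-u\phi$. By (5.9),
$$\iota\nabla\Psi\cdot\nabla f\ge2(2e_0-|e|)+\gamma u,$$
and hence
$$\nabla\Psi\cdot\Delta v\ge2(1-\delta^2)\eta e_0^2+\gamma\eta e_0u.$$
Along the step, $\nabla^2\Psi\ge-12A\rho I$. The second-order term is thus at least $-6A\rho|\Delta v|^2\ge-CAR\,\eta e_0u$. For small $R$ we conclude that
$$\Delta\Psi\ge2(1-\delta^2)\eta e_0^2.\tag{5.10}$$
In particular $u\ge\Psi\ge u_-$ is preserved, and the rule can be applied until $\rho\ge R$.

The function $\Lambda$ is decreasing, and $\Psi_{k+1}\le u_{k+1}\le(1+\delta)u_k$. By (5.10), along every forced path,
$$\eta\sum_k2e_0^2\Lambda(u_k)\le\frac1{1-\delta^2}\int_0^\infty\Lambda\Big(\frac t{1+\delta}\Big)dt=\frac1{1-\delta}\cdot\frac{\pi\sqrt\ell}{\kappa\sigma}.$$
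By (5.8), this bounds the cost up to a factor $1+o(1)$. Each term $2e_0^2\Lambda(u_k)$ is at least $\ell/2$, so the number of steps is $O(1/(\eta\sigma\sqrt\ell))=o(N)$.

The path ends in the compact set $\Gamma\cap\{\rho\ge R\}\subset\mathcal F_\theta$. By Lemma 4(i), leaving $D$ from there costs $O(1)$. Letting $\epsilon\to0$, then $\delta\to0$, then $\kappa\uparrow\kappa(\theta)$ completes the proof. ∎

For single-index models the two constants agree as $\eta\to0$.

**Corollary 1.** *Let $f(w,x)=\varphi(w\cdot x)$, with $\varphi$ analytic, $d\ge2$ and $w^*\ne0$. Suppose that $\varphi$ has critical points in $[-|w^*|,|w^*|]$, all of them interior and nondegenerate. Let $\kappa$ be the largest value of $|\varphi''|$ at these points. Then for every $D$,*
$$\frac{q\pi}\kappa\le\liminf\frac\sigma{\sqrt\ell}\,\mathcal E_D\le\limsup\frac\sigma{\sqrt\ell}\,\mathcal E_D\le\frac\pi\kappa.$$
*In particular, if $D$ is a basin and $\sigma,\eta\to0$, then*
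$$\log\mathbb E\tau_D\sim\frac{\pi b\sqrt{\log(1/\sigma)}}{\kappa\,\eta\,\sigma}.$$

*Proof.* Here $g_\theta=\varphi'(w^*\cdot x)\,\theta\cdot x$ and $\beta_\theta=\varphi''(w^*\cdot x)(\theta\cdot x)^2$. So $H>0$ and $\kappa^+\le\kappa$. If $|\beta_\theta|\ge\epsilon$ and $|g_\theta|\le t$, then $w^*\cdot x$ is within $O(t)$ of a critical point. Thus (5.3) holds with $\nu=1$.

Choose $x_0\in\mathcal X$, with $|x_0|$ close to $1$, such that $w^*\cdot x_0$ is a critical point where $|\varphi''|=\kappa$. Then $\theta=x_0/|x_0|$ is not parallel to $w^*$. We have $x_0\in Z_\theta$ and $(g,\beta_\theta)(x_0)=(0,\pm\kappa|x_0|^2)$. The set $Z_\theta$ also contains all $x\in\mathcal X\cap\theta^\perp$ with $\varphi'(w^*\cdot x)\ne0$, and their gradients span $\theta^\perp$. So $\theta$ is curved and $\kappa(\theta)\ge\kappa|x_0|^2$. By Lemma 4(ii), $\mathcal F_\theta$ is unbounded. Apply Theorem 3 and let $|x_0|\to1$. ∎

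**Remark 3.** Phase retrieval, $\varphi(t)=t^2$, has $\kappa=2$. The link $\varphi(t)=t^2/2+Kt^4$ has $\kappa=1$, and for large $K$ its Hessian is arbitrarily larger in every direction. The sharper minimum therefore has twice the exit exponent of the flatter one.

## 6 Existence of curved directions in deep networks

Consider a network
$$f(w,x)=F(Wx,\alpha),\qquad w=(W,\alpha).$$
Here $W$ is the $m\times d_1$ weight matrix of the first layer, $\alpha$ collects all other parameters, and $F$ is real-analytic everywhere. This covers fully connected networks of any depth with sigmoid, tanh, softplus or GELU activations. If the first layer is narrower than the input, nondegeneracy of the minimum already implies the curvature condition.

**Theorem 4.** *Suppose that $2\le m\le d_1-2$, that $W^*$ has rank $m$, and that $H>0$. Then there is a curved direction. Consequently there are constants $0<c\le C<\infty$, depending only on $f$ and $w^*$, such that for every $D$,*
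$$qc\le\liminf\frac\sigma{\sqrt\ell}\,\mathcal E_D\le\limsup\frac\sigma{\sqrt\ell}\,\mathcal E_D\le C.$$

*Proof.* The second assertion follows from the first, Theorem 3 and Lemma 4(ii). Since the spanning condition is invariant under scaling, we do not normalize $\theta$. Put $F_*=F(\cdot,\alpha^*)$. The $W$-component of $g(x)$ is $\nabla F_*(W^*x)\,x^T$. Since $H>0$, no $p\ne0$ satisfies $p\cdot\nabla F_*\equiv0$.

*Step 1: some level set of $F_*$ is not flat.* Take an open ball in $W^*\mathcal X\setminus\{0\}$ on which $\nabla F_*\ne0$. We claim that there are a point $z_0$ in it and a vector $p\perp\nabla F_*(z_0)$ with $p^T\nabla^2F_*(z_0)p\ne0$.

Otherwise the level sets in the ball have zero second fundamental form, so they are locally hyperplanes. By analyticity, $F_*$ is constant on each of these entire hyperplanes. Hyperplanes of different levels are disjoint, hence parallel. So $\nabla F_*$ is everywhere parallel to a fixed vector. As $m\ge2$, this contradicts the preceding paragraph.

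*Step 2: the span contains $(0,1)$.* Take $x_0\in\mathcal X$ orthogonal to $\ker W^*$ with $W^*x_0=z_0$. Take orthonormal vectors $n_1,n_2\in\ker W^*$, and set
$$\theta_0=\big(p\,n_1^T+\nabla F_*(z_0)\,n_2^T,\ 0\big).$$
On the plane $x_0+s_1n_1+s_2n_2$ the map $g$ is affine, and $g_{\theta_0}=s_2|\nabla F_*(z_0)|^2$.

There are therefore a ball $\Theta$ around $\theta_0$ and a box $\mathcal U\subset\mathcal X$ around $x_0$ with the following properties. We have $g\ne0$ on $\mathcal U$. For $\theta\in\Theta$ we have $\partial_{n_2}g_\theta\ne0$ on $\mathcal U$, and
$$Y_\theta=\{x\in\mathcal U:g_\theta(x)=0\}$$
is a connected analytic graph, depending analytically on $\theta$. Moreover, $Y_\theta$ meets the plane in a segment whose direction $n_\theta$ is close to $n_1$.

Let $\theta_W$ be the $W$-component of $\theta$. Along the segment, $g$ is affine, while $\beta_\theta$ is quadratic with leading coefficient
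$$(\theta_Wn_\theta)^T\nabla^2F_*(z_0)(\theta_Wn_\theta)\ne0.$$
Taking a second difference shows that $(0,1)$ lies in the span of $(g,\beta_\theta)(Y_\theta)$, for every $\theta\in\Theta$. The line containing the segment misses the origin, so $g(Y_\theta)$ spans a space of dimension at least two.

*Step 3: for some $\theta\in\Theta$, the set $g(Y_\theta)$ spans $\theta^\perp$.* This is a local real-analytic version of the classical fact that a general hyperplane section of a nondegenerate variety is nondegenerate [11]. We give a direct proof.

Let $\mathcal V_\theta$ be the space of functions $g\cdot\psi$ on $Y_\theta$, with $\psi\in\mathbb R^d$. We use the following observation.

(∗) If $\chi$ is continuous on $Y_\theta$ and $\chi\mathcal V_\theta\subset\mathcal V_\theta$, then $\chi$ is constant.

Indeed, $\chi g=Bg$ on $Y_\theta$ for a constant matrix $B$. Since $g\ne0$, the values of $\chi$ are eigenvalues of $B$, and $Y_\theta$ is connected.

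Suppose that the assertion of Step 3 fails. Shrink $\Theta$ to a ball on which the dimension of the span of $g(Y_\theta)$ is maximal. This span then has a basis depending analytically on $\theta$. Shrinking again, we find an analytic vector field $\phi(\theta)\ne0$ orthogonal to $\theta$ and to $g(Y_\theta)$.

The function $g(x)\cdot\phi(\theta)$ vanishes on the connected hypersurface $Y=\{(\theta,x):x\in Y_\theta\}$. It is not identically zero, because $H>0$. Hence
$$g(x)\cdot\phi(\theta)=Q(\theta,x)\,g_\theta(x)^j$$
for some $j\ge1$ and some analytic $Q$ which does not vanish identically on $Y$. Differentiate $j$ times with respect to $\theta$ in a direction $\psi$. On $Y$ this gives
$$g\cdot\partial_\psi^j\phi(\theta)=j!\,Q\,(g\cdot\psi)^j.\tag{6.1}$$

If $j=1$, then (6.1) and (∗) show that $Q$ equals a constant $c(\theta)$ on each $Y_\theta$, and $c$ is analytic. Replace $\phi$ by $\phi-c(\theta)\theta$, which is still nonzero. This makes $j\ge2$.

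So we may assume $j\ge2$. Fix $\theta$ such that $Q$ does not vanish identically on $Y_\theta$. By (6.1) and polarization, $Q$ times any product of $j$ elements of $\mathcal V_\theta$ belongs to $\mathcal V_\theta$. By Step 2 there are linearly independent $h_1,h_2\in\mathcal V_\theta$. By (∗), both $Qh_1^{j-1}$ and $Qh_1^{j-2}h_2$ are constant. The first constant is nonzero, being a product of nonzero analytic functions on a connected manifold. Hence $h_2$ is a multiple of $h_1$, a contradiction.

By Steps 2 and 3, some $\theta\in\Theta$ is curved. ∎

**Remark 4.** The condition $H>0$ says that the partial derivatives of $f$ at $w^*$ are linearly independent functions of $x$. It holds, for example, at every irreducible sigmoid network with one hidden layer [7].

**Remark 5.** The results concern a fixed model, fresh samples with bounded inputs, and a nondegenerate minimum. The exact constants require $\eta\to0$, and for general analytic networks we determine only the order. Finite training sets and manifolds of minima are not treated here.
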